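\documentclass[12pt]{article}
\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}

\def\D{{\mathcal D}}
\def\<{\langle}
\def\>{\rangle}
\def\e{\epsilon}
\def\de{\delta}
\def\ff{\varphi}
\def\la{\lambda}
\def\R{{\mathbb R}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Lower bounds for greedy algorithms with free relaxation on individual optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Temlyakov bounded the error of approximate greedy algorithms with free relaxation by a quantity $\e_m$ determined by the objective function and the dictionary. We prove that this bound is attained in order, for infinitely many $m$, by \emph{every} smooth strongly convex function and \emph{every} dictionary, unless $\e_m=m^{-1+o(1)}$. It need not be attained for all $m$: free relaxation can gain a power of $m$. We find the sharp order of the exponent that governs this gain. We also determine, for individual problems, how large the errors in the steps may be.
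\end{abstract}

\section{Introduction}

We consider the unconstrained problem
\begin{equation}\label{1.1}
E^*:=\inf_{x\in X}E(x),
\end{equation}
where $E$ is a convex Fr\'echet differentiable function on a real Banach space $X$. We assume that the infimum is attained at a point $x^*\ne0$. An upper bound for a greedy algorithm is usually called sharp if some specially built problem attains it. Here we ask whether the bounds of Temlyakov \cite{T} can be improved on a \emph{given} problem, for instance one with a very redundant dictionary.

Let $\D$ be a symmetric dictionary, that is, a set of unit vectors with $\D=-\D$ and dense linear span. Write $A_1(\D)$ for its closed convex hull, and put
$$
|x|_1:=\inf\{M>0:x\in MA_1(\D)\}\in[0,\infty],\qquad \|F\|_\D:=\sup_{g\in\D}\<F,g\>,\quad F\in X^*.
$$

{\bf Free relaxation sequence with errors $\{\de_k\}$.} Let $\de_k\in[0,1]$ and $G_0:=0$. For $m\ge1$ we require that
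$$
G_m=(1-w_m)G_{m-1}+\la_m\ff_m,\qquad E(G_m)\le\inf_{x\in Y_m}E(x)+\de_{m-1},
$$
where $\ff_m\in\D$, $w_m,\la_m\in\R$, and $Y_m:=\spn(G_{m-1},\ff_m)$.

No rule for choosing $\ff_m$ is imposed here. The two algorithms for (\ref{1.1}) studied in \cite{T} are obtained by adding such a rule.

{\bf Weak Greedy Algorithm with Free Relaxation and errors (WGAFR($\{\de_k\}$)).} For a fixed $t\in(0,1]$ we require in addition that
$$
\<-E'(G_{m-1}),\ff_m\>\ge t\|E'(G_{m-1})\|_\D .
$$

{\bf $E$-Greedy Algorithm with Free Relaxation and errors \newline (EGAFR($\{\de_k\}$)).} We require in addition that
$$
E(G_m)\le\inf_{g\in\D;\,\la,w}E((1-w)G_{m-1}+\la g)+\de_{m-1}.
$$

Throughout, $a_m:=E(G_m)-E^*$ and $D_1:=\{x:E(x)\le E(0)+1\}$. The smoothness condition of \cite{T} with exponent $q=2$ reads
\begin{equation}\label{S}
E(x+h)+E(x-h)-2E(x)\le2\gamma\|h\|^2,\qquad x\in D_1,\quad h\in X.
\end{equation}
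Define
$$
A(\e):=\inf\{|x|_1:E(x)\le E^*+\e\},\qquad \e_m:=\inf\{\e>0:A(\e)^2m^{-1}\le\e\}.
$$
The next theorem is the case $q=2$ of Corollary 3.1 and Proposition 3.1 of \cite{T}.

\begin{Theorem}\label{T1.1}
Let $D_1$ be bounded, let (\ref{S}) hold, and let $\de_k\le c(k+1)^{-2}$. Then $a_m\le C\e_m$ for the WGAFR($\{\de_k\}$) and for the EGAFR($\{\de_k\}$).
\end{Theorem}

For the lower bounds we add strong convexity: for some $\beta>0$,
\begin{equation}\label{C}
E(x)+E(y)-2E\Big(\frac{x+y}2\Big)\ge\beta\|x-y\|^2,\qquad x,y\in D_1 .
\end{equation}
The condition number $\gamma/\beta$ is at least $2$. Set
$$
\alpha:=\liminf_{m\to\infty}\frac{\ln(1/\e_m)}{\ln m},\qquad \theta:=\inf_{g\in\D}\dist(g,\R x^*).
$$
Since $x^*\ne0$, we have $\alpha\le1$, and $\alpha=1$ means that $\e_m=m^{-1+o(1)}$. If $\alpha<1$, then $|x^*|_1=\infty$, and this implies $\theta>0$ (Lemma \ref{L2.4}).

\begin{Theorem}\label{T1.2}
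Let $E$ satisfy (\ref{S}) and (\ref{C}), let $\D$ be any dictionary, and suppose that $\alpha<1$. Then every free relaxation sequence with errors $\de_k\le c(k+1)^{-2}$ satisfies
$$
\limsup_{m\to\infty}\frac{E(G_m)-E^*}{\e_m}\ge c(\beta,\gamma)\,\theta^2(1-\alpha)^2>0 .
$$
\end{Theorem}

Thus there is no such problem on which $C\e_m$ can be replaced by $o(\e_m)$. This remains true if the elements $\ff_m$ are chosen with full knowledge of $x^*$. For example, two ReLU functions approximate a jump in $L_2$ arbitrarily well, but the squared error of the above algorithms is $O(m^{-1/3})$ and never $o(m^{-1/3})$ (Proposition \ref{P3.1}).

The difficulty in proving such bounds comes from the freedom of $w_m$. If $w_k\in[0,1]$ for all $k$, then $|G_m|_1\le\sum_{k\le m}|\la_k|$. A negative $w_k$ enlarges all the earlier coefficients, and these enlargements multiply. The greedy step limits this effect, which gives a lower bound for all large $m$.

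\begin{Theorem}\label{T1.3}
Let $E$ satisfy (\ref{S}) and (\ref{C}), let $|x^*|_1=\infty$, and let $\de_k\le c(k+1)^{-2}$. Put $b:=100\,t^{-1}(\gamma/\beta)^{1/2}$. Then every realization of the WGAFR($\{\de_k\}$) satisfies $|G_m|_1\le m^b$ for all large $m$. In particular,
\begin{equation}\label{1.4}
E(G_m)\ge\inf_{|x|_1\le m^b}E(x).
\end{equation}
\end{Theorem}

It follows that the algorithm converges at a polynomial rate if and only if $A(\e)$ grows at most polynomially in $1/\e$. More precisely, $a_m=O(m^{-\sigma})$ implies $\e_m=O(m^{-\sigma/(\sigma+2b)})$ (Corollary \ref{C3.1}). One might expect the stronger conclusion $\e_m=O(m^{-\sigma})$. The following example shows that it is false, even for least squares with $t=1$.

\begin{Theorem}\label{T1.4}
Let $B\ge1$, $t\in(0,1]$, $\sigma\in(0,1)$, and $0<b<B/t$. There are a dictionary in $\ell_2$, a function $E$ satisfying (\ref{S}) and (\ref{C}) with $\gamma/\beta\le32B^2$, and a realization of the WGAFR without errors such that
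\begin{itemize}
\item[(i)] $a_m\asymp m^{-\sigma}$;
\item[(ii)] inequality (\ref{1.4}) fails for infinitely many $m$;
\item[(iii)] $\e_m\ge c\,m^{-\sigma/(\sigma+2b)}$ for infinitely many $m$, with $c>0$.
\end{itemize}
For $t=1$ the realization is unique. For $B=1$ one can take $E(x)=\|x-x^*\|^2$.
\end{Theorem}

So the best exponent in Theorem \ref{T1.3} lies between $\frac16t^{-1}(\gamma/\beta)^{1/2}$ and $100\,t^{-1}(\gamma/\beta)^{1/2}$. Taking $b>1/2$, we also see that $\limsup$ cannot be replaced by $\liminf$ in Theorem \ref{T1.2}.

We turn to larger errors. For the EGAFR with a constant error we find the attainable accuracy with no restriction on $\alpha$ and no passage to subsequences. Put
$$
\eta(\de):=\inf_{x\in X}\big(E(x)-E^*+\de^{1/2}|x|_1\big).
$$

\begin{Theorem}\label{T1.5}
Let $E$ satisfy (\ref{S}) and (\ref{C}). Assume that $\theta>0$ and $\inf_{\|F\|=1}\|F\|_\D=0$; both conditions hold if $|x^*|_1=\infty$. There are $c,C>0$ such that the following holds for all sufficiently small $\de>0$. Every realization of the EGAFR with $\de_k\equiv\de$ satisfies $\limsup_m a_m\le C\eta(\de)$, and some realization satisfies $\liminf_m a_m\ge c\eta(\de)$.
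\end{Theorem}

If $|x^*|_1<\infty$, then $\eta(\de)\asymp\de^{1/2}$. Hence a guaranteed limiting accuracy of order $1/m$ requires $\de=O(m^{-2})$, even when $x^*$ is the sum of two elements of an orthonormal basis of $\ell_2$. For the WGAFR we prove in Section 5 that, on each problem with $\e_m\asymp m^{-\alpha}$ and $0<\alpha<1$, the errors $(k+1)^{-\sigma}$ preserve the rate exactly when $\sigma\ge1+\alpha$.

Let us comment on earlier work. The WGAFR was introduced in \cite{T08} for approximation and in \cite{T15} for optimization. Constant errors were treated in \cite{DT}, and Theorem \ref{T1.1} was extended to a wider class of algorithms in \cite{DeT}. Upper bounds in terms of the $K$-functional used below appear in \cite{BCDD}, where their optimality is seen from orthonormal bases. The lower bounds in \cite{Ja}, \cite{SX}, and \cite{KS} are likewise obtained on particular dictionaries, and the necessary conditions on the errors in \cite{De} concern the worst case over problems. For individual functions, a posteriori upper bounds are given in \cite{BT}.

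The closest lower bound for individual problems that we know of is that of Canon and Cullum \cite{CC}, for the Frank--Wolfe method on a polytope. We borrow from that line of work the idea that a rapid decrease of $E$ forces short steps. Siegel and Xu \cite{SX} showed that the third iterate of the orthogonal greedy algorithm can have an arbitrarily large norm $|\cdot|_1$. They also showed that this algorithm beats $\e_m$ when $A_1(\D)$ has small entropy. By Theorem \ref{T1.2}, free relaxation does not share this property when $\alpha<1$.

Our matching bounds are limited to $q=2$ and to condition (\ref{C}), which cannot be dropped (Remark \ref{R3.1}). For general uniformly convex functions we prove a lower bound that needs no smoothness (Theorem \ref{T3.1}). We do not claim that it matches the upper bound of \cite{T} for $q<2$.

\section{Greedy algorithms with free relaxation}

This section collects the properties of one iteration that are used later. Constants $c,C$ may depend on $E$, $\D$, $t$, and the constant in the bound for $\de_k$. We write
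$$
F_m:=-E'(G_{m-1}),\qquad d_m:=\|G_m-G_{m-1}\|,\qquad \Delta_m:=a_{m-1}-a_m+2\de_{m-1}.
$$
Since $0\in Y_m$ and $\de_{m-1}\le1$, all $G_m$ lie in $D_1$. With $P(i,j):=\prod_{k=i+1}^j(1-w_k)$ we have
\begin{equation}\label{2.1}
G_j=P(i,j)G_i+\sum_{k=i+1}^jP(k,j)\la_k\ff_k,\qquad i\le j.
\end{equation}
Convexity and (\ref{S}) give
\begin{equation}\label{2.2}
0\le E(x+h)-E(x)-\<E'(x),h\>\le2\gamma\|h\|^2,\qquad x\in D_1,\quad h\in X.
\end{equation}

\begin{Lemma}\label{L2.1}
Assume (\ref{S}). Let $x\in D_1$, let $Y$ be a subspace, and suppose that $E(x)\le\inf_{h\in Y}E(x+h)+\Delta$. Then
$$
|\<E'(x),h\>|\le(8\gamma\Delta)^{1/2}\|h\|,\qquad h\in Y.
$$
In particular, $\|E'(x)\|^2\le8\gamma(E(x)-E^*)$.
\end{Lemma}
\begin{proof}
By (\ref{2.2}), $-\Delta\le u\<E'(x),h\>+2\gamma u^2\|h\|^2$ for all real $u$. Minimize over $u$.
\end{proof}

The next lemma is a form of the basic inequality of \cite{T}.

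\begin{Lemma}\label{L2.2}
Assume (\ref{S}) and let $D_1$ be bounded. If $A\ge\max(1,|x|_1)$, then for both algorithms
$$
a_m\le a_{m-1}-cA^{-2}\big(E(G_{m-1})-E(x)\big)_+^2+\de_{m-1}.
$$
\end{Lemma}
\begin{proof}
For the WGAFR take $g=\ff_m$. For the EGAFR take $t=1/2$ and any $g\in\D$ with $\<F_m,g\>\ge t\|F_m\|_\D$. The vector $h:=g-tG_{m-1}/A$ has bounded norm, and
$$
\<F_m,h\>\ge tA^{-1}\<F_m,x-G_{m-1}\>\ge tA^{-1}(E(G_{m-1})-E(x)).
$$
Apply Lemma \ref{L2.1} at $G_{m-1}$ with $Y=\R h$ and $\Delta=a_{m-1}-a_m+\de_{m-1}$.
\end{proof}

We shall also use the following version of (\ref{C}) with an exponent $s\ge2$:
\begin{equation}\label{Cs}
E(x)+E(y)-2E\Big(\frac{x+y}2\Big)\ge\beta\|x-y\|^s,\qquad x,y\in D_1 .
\end{equation}

\begin{Lemma}\label{L2.3}
Assume (\ref{Cs}). Then $E(x)-E^*\ge\beta\|x-x^*\|^s$ on $D_1$, so $D_1$ is bounded. For every free relaxation sequence, $\beta d_m^s\le\Delta_m$.
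\end{Lemma}
\begin{proof}
For the first claim take $y=x^*$. For the second take $x=G_{m-1}$ and $y=G_m$. Their midpoint lies in $Y_m$, so the value of $E$ there is at least $E(G_m)-\de_{m-1}$.
\end{proof}

\begin{Lemma}\label{L2.4}
If $|x^*|_1=\infty$, then $\theta>0$. If $\theta>0$, there are an open ball $U\subset D_1$ centered at $x^*$ and a constant $C_0$ such that for $x\in U$, $g\in\D$, and $\xi,\la\in\R$,
$$
|\la|\le2\theta^{-1}\|\xi x+\la g\|,\qquad|\xi|+|\la|\le C_0\|\xi x+\la g\|.
$$
\end{Lemma}
\begin{proof}
If $\theta=0$, then $x^*/\|x^*\|$ belongs to the closure of $\D$, and $|x^*|_1<\infty$.

Let $\theta>0$, and note that $\theta\le1$. Take $U\subset D_1$ of radius at most $\theta\|x^*\|/6$. Then $\|x\|\ge\|x^*\|/2$ on $U$. If $\|g-\xi x\|<\theta/2$, then $|\xi|\le3/\|x^*\|$ and $\|g-\xi x^*\|<\theta$, which is impossible. This proves the first inequality. The second follows from $|\xi|\|x\|\le\|\xi x+\la g\|+|\la|$.
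\end{proof}

If (\ref{Cs}) holds, $\theta>0$, and $a_m\to0$, then $G_m\to x^*$. Therefore, for large $m$,
\begin{equation}\label{2.4}
|\la_m|\le2d_m/\theta,\qquad|w_m|+|\la_m|\le C_0d_m\le1/2 .
\end{equation}

Finally, we introduce the $K$-functional
$$
K(z,u):=\inf_{x\in X}(\|z-x\|+u|x|_1),\qquad K(u):=K(x^*,u),\qquad u>0.
$$
It is a norm in $z$. The function $K(u)$ is positive, concave, and nondecreasing, and $K(u)/u$ is nonincreasing. Since $\spn\D$ is dense, $K(u)\to0$ as $u\to0$. By the Hahn--Banach theorem,
\begin{equation}\label{2.5}
K(u)=\max\{\<F,x^*\>:\|F\|\le1,\ \|F\|_\D\le u\}.
\end{equation}

\begin{Lemma}\label{L2.5}
Under (\ref{S}) and (\ref{C}), for large $m$,
$$
(1+\beta^{-1/2})^{-2}K(m^{-1/2})^2\le\e_m\le\max(1,2\gamma)K(m^{-1/2})^2 .
$$
\end{Lemma}
\begin{proof}
Suppose that $\|x^*-x\|+m^{-1/2}|x|_1\le\kappa$, and put $\e:=\max(1,2\gamma)\kappa^2$. Then $E(x)\le E^*+\e$ by (\ref{2.2}), and $|x|_1^2/m\le\e$. This gives the upper bound and shows that $\e_m\to0$. Conversely, if $\e\le1$ and $A(\e)^2\le m\e$, then $K(m^{-1/2})\le(\e/\beta)^{1/2}+\e^{1/2}$ by Lemma \ref{L2.3}.
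\end{proof}

\section{Lower bounds for the rate of convergence}

We first prove a more general form of Theorem \ref{T1.2}.

\begin{Theorem}\label{T3.1}
Let $E$ satisfy (\ref{Cs}). Put $r:=1-1/s$, $\kappa_m:=K(m^{-r})$, and $M_m:=m^r\kappa_m$. Suppose that
$$
\nu:=\limsup_{m\to\infty}\frac{\ln M_m}{\ln m}>0 .
$$
Then every free relaxation sequence with errors $\de_k\le c(k+1)^{-s}$ satisfies
$$
\limsup_{m\to\infty}a_m\kappa_m^{-s}\ge\beta(\theta\nu/24)^s>0.
$$
\end{Theorem}
\begin{proof}
The sequence $M_m$ is nondecreasing, tends to infinity, and does not exceed $|x^*|_1$. Thus $|x^*|_1=\infty$ and $\theta>0$. Also, $\nu\le r<1$.

Suppose that the conclusion fails. Then there is $0<\xi<\theta\nu/24$ with $a_m\le\beta\xi^s\kappa_m^s$ for all large $m$. Below, $m$ is large, and $\zeta:=6\xi/\theta<\nu/4$. By Lemma \ref{L2.3},
\begin{equation}\label{3.1}
\|x^*-G_k\|\le\xi\kappa_m,\qquad k\ge m,
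\end{equation}
and (\ref{2.4}) applies. Since $m^{1-s}=\kappa_m^sM_m^{-s}=o(\kappa_m^s)$, the same lemma gives
$$
\beta\sum_{k=m+1}^{2m}d_k^s\le a_m+2cm^{1-s}\le2\beta\xi^s\kappa_m^s .
$$
By (\ref{2.4}) and H\"older's inequality,
\begin{equation}\label{3.2}
\Lambda:=\sum_{k=m+1}^{2m}|\la_k|\le4\xi\theta^{-1}M_m .
\end{equation}

We now bound the products of the relaxation factors. The point is that a large product would give a representation of $x^*$ that is too good. Let $\Pi\ge1$ be the largest of the positive numbers $P(i,j)$, $m\le i\le j\le2m$. For a pair $(i,j)$ attaining it, (\ref{2.1}) gives $G_j=\Pi G_i+h$ with $|h|_1\le\Pi\Lambda$. Hence
$$
(\Pi-1)x^*=\Pi(x^*-G_i)-(x^*-G_j)-h .
$$
Apply the norm $K(\cdot,m^{-r})$ and use (\ref{3.1}) and (\ref{3.2}):
$$
(\Pi-1)\kappa_m\le2\Pi\xi\kappa_m+m^{-r}\Pi\Lambda\le\Pi\zeta\kappa_m .
$$
Therefore $\Pi\le(1-\zeta)^{-1}$.

Next, $\kappa_m\le\|x^*-G_m\|+m^{-r}|G_m|_1$, and so
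\begin{equation}\label{3.3}
(1-\zeta)M_m\le|G_m|_1 .
\end{equation}
Together with (\ref{3.2}) this gives $\Lambda\le\zeta(1-\zeta)^{-1}|G_m|_1$. Using (\ref{2.1}) once more, we get
$$
|G_{2m}|_1\le\Pi(|G_m|_1+\Lambda)\le(1-\zeta)^{-2}|G_m|_1\le2^{4\zeta}|G_m|_1 .
$$
Iterate this along $m,2m,4m,\dots$. By (\ref{3.3}) and the monotonicity of $M_n$ we obtain $M_n=O(n^{4\zeta})$. This contradicts $4\zeta<\nu$.
\end{proof}

For $s=2$, Lemma \ref{L2.5} gives $\nu=(1-\alpha)/2$. Thus Theorem \ref{T1.2} follows, with $c(\beta,\gamma)=48^{-2}\beta/\max(1,2\gamma)$.

\begin{Remark}\label{R3.1}
Let $X=\ell_s$ with $s>2$, $\D=\{\pm e_j\}$, and $x^*=(j^{-p})_{j\ge1}$ with $1/s<p<1$. For $E(x)=\|x-x^*\|^s$ and for $E(x)=\|x-x^*\|^2$, the exact WGAFR with $t=1$ produces the partial sums of $x^*$. Using these sums, and the functional $m^{-r}\sum_{j\le m}e_j^*$ in (\ref{2.5}), we find
$$
\|x^*-G_m\|\asymp K(m^{-r})\asymp m^{1/s-p}.
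$$
The first function satisfies (\ref{Cs}) by Clarkson's inequality, so the order in Theorem \ref{T3.1} is attained. The second satisfies (\ref{S}) and has $\e_m\asymp K(m^{-1/2})^2\asymp m^{-(p-1/s)/r}$. For it $\alpha<1$ and $a_m=o(\e_m)$. Hence (\ref{C}) cannot be omitted from Theorem \ref{T1.2}.
\end{Remark}

\begin{Proposition}\label{P3.1}
Let $X=L_2(-1,1)$ and let $k\ge1$ be an integer. Let $\D$ consist of the normalized functions $\pm(z-v)_+^k$, $v\in[-1,1)$, and let $E(x)=\|x-\chi_{[0,1]}\|^2$. Then $\e_m\asymp m^{-1/(2k+1)}$, although the infimum of $E$ over combinations of $k+1$ elements of $\D$ is zero.
\end{Proposition}
\begin{proof}
For small $h>0$ consider
$$
x_h(z):=\frac1{k!\,h^k}\sum_{i=0}^k(-1)^i\binom ki(z-ih)_+^k .
$$
This function is bounded uniformly in $h$, vanishes for $z\le0$, and equals $1$ for $z\ge kh$. Also, $|x_h|_1\le Ch^{-k}$. Hence $E(x_h)\le Ch$ and $K(h^{k+1/2})\le Ch^{1/2}$.

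Take $\psi\in C_c^\infty(-1,1)$ with $\psi^{(k)}(0)=-1$, and put $F(z):=h^{-1/2}\psi^{(k+1)}(z/h)$. Then $\|F\|\le C$ and $\<F,x^*\>=h^{1/2}$. Moreover, $|\<F,(\cdot-v)_+^k\>|=k!\,h^{k+1/2}|\psi(v/h)|$, which vanishes for $|v|\ge h$. So $\|F\|_\D\le Ch^{k+1/2}$, and (\ref{2.5}) gives $K(h^{k+1/2})\ge ch^{1/2}$. It remains to apply Lemma \ref{L2.5}.
\end{proof}

We proceed to Theorem \ref{T1.3}. Its proof uses a lemma on numerical sequences.

\begin{Lemma}\label{L3.1}
Let $l_i\ge0$ and $\mu_i\in[1/n,1]$ for $k_0\le i\le n$, and let $\sum_il_i\mu_i\le1$. Put
$$
Q_j:=\max\Big(1,\ \max_{k_0\le m\le j}\mu_m^{-1}\sum_{i=m}^jl_i\mu_i\Big).
$$
Then $\sum_{j=k_0}^nl_j/Q_j\le8\ln n+4$.
\end{Lemma}
\begin{proof}
The sequence $Q_j$ is nondecreasing and $Q_n\le n$. Set $Q_{k_0-1}:=1$. Divide the indices into blocks according to which interval $(2^{-p-1},2^{-p}]$ contains $\min_{i\le j}\mu_i$. There are at most $1+\log_2n$ blocks.

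Let $[m,m']$ be a block. Then $\mu_m\le2^{-p}$, and $\mu_i>2^{-p-1}$ throughout the block. Put $T_j:=\sum_{i=m}^jl_i$. For $j$ in the block we have $2Q_j\ge T_j$, and hence $3Q_j\ge Q_{m-1}+T_j$. Consequently,
$$
\sum_{j=m}^{m'}\frac{l_j}{Q_j}\le3\sum_{j=m}^{m'}\frac{l_j}{Q_{m-1}+T_j}\le3\ln\frac{Q_{m-1}+T_{m'}}{Q_{m-1}}\le3\ln\frac{3Q_{m'}}{Q_{m-1}} .
$$
The sum over all blocks is at most $3(1+\log_2n)\ln3+3\ln n\le8\ln n+4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1.3}]
By Theorem \ref{T1.1}, $a_m\to0$, so (\ref{2.4}) applies. Put
$$
L:=(8\gamma/\beta)^{1/2},\qquad\mu_k:=\|F_k\|_\D+1/k .
$$
Apply Lemma \ref{L2.1} at $G_{k-1}$, first with $Y=Y_{k-1}$ and then with $Y=Y_k$. With the help of Lemma \ref{L2.3} we get, for $k\ge2$,
\begin{equation}\label{3.4}
|\<F_k,G_{k-1}\>|\le C/k,\qquad|\<F_k,G_k-G_{k-1}\>|\le(8\gamma\Delta_k)^{1/2}d_k\le L\Delta_k .
\end{equation}
Since $\la_k\ff_k=G_k-G_{k-1}+w_kG_{k-1}$, the greedy condition yields
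\begin{equation}\label{3.5}
t|\la_k|\|F_k\|_\D\le L\Delta_k+C|w_k|/k .
\end{equation}
For large $k$ we have $|w_k|+|\la_k|\le C\Delta_k^{1/2}$, and therefore
$$
|\la_k|\mu_k\le Lt^{-1}\Delta_k+C\Delta_k^{1/2}/k\le2Lt^{-1}\Delta_k+Ck^{-2}.
$$
Summation gives, for large $m$ and all $j\ge m$,
\begin{equation}\label{3.6}
\sum_{i=m}^j|\la_i|\mu_i\le2Lt^{-1}(a_{m-1}-a_j)+C/m .
\end{equation}
By convexity, $a_{m-1}-a_j\le\<F_m,G_j-G_{m-1}\>$. Using (\ref{3.4}), we find a constant $C_1\ge1$ such that
\begin{equation}\label{3.7}
\sum_{i=m}^j|\la_i|\mu_i\le2Lt^{-1}\big(\<F_m,G_j\>+C_1/m\big).
\end{equation}

Let $C_2:=\sup_{x\in D_1}\|x\|$. By Lemma \ref{L2.1}, $\|F_m\|\to0$. The closed set $C_1A_1(\D)$ does not contain $x^*$. So we can fix $k_0$ such that for all $m\ge k_0$ relations (\ref{2.4}) and (\ref{3.7}) hold, the sums in (\ref{3.6}) are at most $1$, $\mu_m\le1$, $C_2\|F_m\|\le1$, and
\begin{equation}\label{3.8}
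\|x^*-G_m\|+C_1C_2/m<\dist(x^*,C_1A_1(\D)).
\end{equation}

Fix $n>k_0$. We express $G_j$ through the \emph{later} steps of the algorithm. For $k_0\le j\le n$, formula (\ref{2.1}) gives
\begin{equation}\label{3.9}
G_j=\frac{G_n}{P(j,n)}-\sum_{k=j+1}^n\frac{\la_k\ff_k}{P(j,k)} .
\end{equation}
Accordingly, define
$$
R_j:=\frac n{P(j,n)}+\sum_{k=j+1}^n\frac{|\la_k|}{P(j,k)} .
$$
If $R_j\le C_1$, then (\ref{3.9}) places $G_j$ within $C_1C_2/n$ of $C_1A_1(\D)$, contrary to (\ref{3.8}). Hence $R_j>C_1\ge1$.

Let $k_0\le m\le j\le n$. Since $|\<F_m,G_n\>|\le1\le n\mu_m$, formula (\ref{3.9}) gives $\<F_m,G_j\>\le\mu_mR_j$. Also, $C_1/m\le\mu_mR_j$. Thus (\ref{3.7}) implies
$$
\sum_{i=m}^j|\la_i|\mu_i\le\Gamma\mu_mR_j,\qquad\Gamma:=4L/t .
$$
In the notation of Lemma \ref{L3.1} with $l_i=|\la_i|$, this shows that $Q_j\le\Gamma R_j$. Therefore
\begin{equation}\label{3.10}
\sum_{j=k_0}^n|\la_j|/R_j\le\Gamma(8\ln n+4).
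\end{equation}

By the definition of $R_j$ we have $R_n=n$ and $(1-w_j)R_{j-1}=R_j+|\la_j|$. Hence, for $k_0\le k\le n$, inequality (\ref{3.10}) gives
$$
P(k,n)=\frac{R_n}{R_k}\prod_{j=k+1}^n\Big(1+\frac{|\la_j|}{R_j}\Big)\le e^{4\Gamma}n^{1+8\Gamma}.
$$
Now (\ref{2.1}) yields $|G_n|_1\le e^{4\Gamma}n^{1+8\Gamma}(|G_{k_0}|_1+n)$. Since $\gamma/\beta\ge2$, we have $2+8\Gamma<93\,t^{-1}(\gamma/\beta)^{1/2}$. This completes the proof.
\end{proof}

\begin{Remark}
Theorem \ref{T1.3} holds for the EGAFR($\{\de_k\}$) with $t$ replaced by $\theta/2$. For this algorithm Lemma \ref{L2.1}, applied to each line $\R g$, gives $\|F_k\|_\D\le(8\gamma\Delta_k)^{1/2}$. Together with (\ref{2.4}) this gives (\ref{3.5}) with $t=\theta/2$. The rest of the proof is unchanged.
\end{Remark}

\begin{Corollary}\label{C3.1}
Under the assumptions of Theorem \ref{T1.3}, if one realization satisfies $a_m=O(m^{-\sigma})$ with $\sigma>0$, then $A(\e)=O(\e^{-b/\sigma})$ and $\e_m=O(m^{-\sigma/(\sigma+2b)})$. Conversely, if $A(\e)=O(\e^{-p})$, then $a_m=O(m^{-1/(1+2p)})$ for all realizations.
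\end{Corollary}
\begin{proof}
Theorem \ref{T1.3} gives $A(Cm^{-\sigma})\le m^b$ for large $m$, and $A$ is nonincreasing. By the definition of $\e_m$, a bound $A(\e)=O(\e^{-p})$ implies $\e_m=O(m^{-1/(1+2p)})$. The converse part then follows from Theorem \ref{T1.1}.
\end{proof}

\section{An example with growing coefficients}

In this section we prove Theorem \ref{T1.4}. Let $\{e_j\}$ be the standard basis of $\ell_2$. Put
$$
c_j:=j^{-(1+\sigma)/2},\qquad x^*:=\sum_{j\ge1}c_je_j,\qquad S_m:=\sum_{j\le m}c_je_j,\qquad r_m:=x^*-S_m .
$$
Then $\|r_m\|^2\asymp m^{-\sigma}$ and $\|r_m\|^2\le m^{-\sigma}/\sigma$ for $m\ge1$. We shall arrange that $G_m=S_m$. We begin with the function, using the smooth convex interpolation of \cite{THG} and \cite{AM}.

\begin{Lemma}\label{L4.1}
For $B\ge1$ there is a function $E$ satisfying (\ref{S}) and (\ref{C}) with $\gamma/\beta\le32B^2$ such that $E(x^*)=0$, $E(x)\ge\|x-x^*\|^2/2$ for all $x$, and
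\begin{equation}\label{4.1}
E(S_m)=\|r_m\|^2,\qquad-E'(S_m)=2\big(r_m+(B-1)c_{m+1}e_{m+1}\big),\qquad m\ge0 .
\end{equation}
For $B=1$ the function $\|x-x^*\|^2$ has these properties.
\end{Lemma}
\begin{proof}
The last claim is clear. In general, let $H:=2(B-1)$ and $\Lambda:=(1+2H)^2$. Put
$$
v_m:=\|r_m\|^2/2,\qquad y_m:=-r_m-Hc_{m+1}e_{m+1}.
$$
We also allow $m=\infty$, with $S_\infty=x^*$, $v_\infty=0$, $y_\infty=0$. For $j\ne m$ we have $\|y_j-y_m\|\le(1+2H)\|S_j-S_m\|$, because $c_i$ decreases. Also, $\<e_{m+1},S_j-S_m\>\ge0$ for finite $m$. Hence
\begin{equation}\label{4.2}
v_j-v_m-\<y_m,S_j-S_m\>\ge\frac12\|S_j-S_m\|^2\ge\frac1{2\Lambda}\|y_j-y_m\|^2 .
\end{equation}
Define
$$
z_m:=S_m-\frac{y_m}\Lambda,\qquad l_m(z):=v_m-\frac{\|y_m\|^2}{2\Lambda}+\<y_m,z-z_m\>,\qquad l:=\sup_ml_m .
$$
The function $l$ is convex and Lipschitz. Inequality (\ref{4.2}) gives $l_j(z_j)\ge l_m(z_j)$. Thus $l(z_j)=l_j(z_j)$, and $y_j$ is a subgradient of $l$ at $z_j$.

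The Moreau envelope
$$
E_1(x):=\inf_z\big(l(z)+\Lambda\|x-z\|^2/2\big)
$$
is convex and has a $\Lambda$-Lipschitz gradient. For $x=S_m$ the infimum is attained at $z_m$. Hence $E_1(S_m)=v_m$ and $E_1'(S_m)=y_m$. In particular, $E_1\ge E_1(x^*)=0$.

The function $E(x):=\|x-x^*\|^2/2+E_1(x)$ satisfies (\ref{4.1}). It satisfies (\ref{S}) with $\gamma=(1+\Lambda)/2$ and (\ref{C}) with $\beta=1/4$. Finally, $\gamma/\beta=2+2(4B-3)^2\le32B^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1.4}]
Take $E$ from Lemma \ref{L4.1}. Fix $b_1\in(b,B/t)$ and an integer $J$ with $J^\sigma>8b_1/\sigma$. Choose $\xi>0$ so small that
\begin{equation}\label{4.3}
t(b_1+\xi B)(1+\xi\|x^*\|)<B .
\end{equation}

{\it The dictionary.} We choose integers $u_1<v_1<u_2<v_2<\cdots$ successively, writing
$$
Z_k:=c_{u_k}\prod_{j=u_k+1}^{v_k}(1+b_1/j).
$$
Take $u_1$ with $b_1u_1^{-(1-\sigma)/2}\le\xi$. For fixed $u_k$ the number $Z_k$ grows like $v_k^{b_1}$. So we can take $v_k$, and then $u_{k+1}$, large enough that
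\begin{equation}\label{4.4}
Z_k\ge2(Jv_k)^b,\qquad b_1v_k^\sigma Z_k^2\ge2,\qquad b_1u_{k+1}^{-(1-\sigma)/2}e^{b_1/\sigma}Z_k\le1 .
\end{equation}
Define
$$
\omega_j:=\begin{cases}0,&j\le u_1,\\ b_1j^\sigma,&u_k<j\le v_k,\\ b_1v_k^\sigma,&v_k<j\le u_{k+1}.\end{cases}
$$
This sequence is nondecreasing, $\omega_j\le b_1j^\sigma$, and $\omega_jc_j\le\xi$. Put
$$
\psi_j:=e_j-\omega_jc_jS_{j-1},\qquad N_j:=\|\psi_j\|,\qquad\D:=\{\pm\psi_j/N_j\}_{j\ge1}.
$$
The span of $\D$ contains every $e_j$, and $1\le N_j\le1+\xi\|x^*\|$. The sequence $c_j/N_j$ is strictly decreasing, since $N_j^2/c_j^2=c_j^{-2}+\omega_j^2\|S_{j-1}\|^2$.

{\it The iterations.} Suppose that $G_{m-1}=S_{m-1}$. By (\ref{4.1}), the number $\frac12\<F_m,\psi_j\>$ equals $0$ for $j<m$, equals $Bc_m$ for $j=m$, and equals $c_j-T_j$ for $j>m$, where
$$
T_j:=\omega_jc_j\Big(Bc_m^2+\sum_{i=m+1}^{j-1}c_i^2\Big)\ge0 .
$$
The sum in parentheses is at most $(m^{-\sigma}-j^{-\sigma})/\sigma$. With $p:=j/m$ we obtain
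$$
T_j\le\xi Bc_m+b_1c_m\,p^{-(1+\sigma)/2}\,\frac{p^\sigma-1}\sigma\le(\xi B+b_1)c_m .
$$
The last step follows from $\sinh(\sigma z)\le\sigma\sinh z$ with $z=\frac12\ln p$.

For $j>m$ we have $c_j/N_j<Bc_m/N_m$, and (\ref{4.3}) gives $tT_j/N_j<Bc_m/N_m$. Since $|c_j-T_j|\le\max(c_j,T_j)$, the element $\ff_m:=\psi_m/N_m$ satisfies the greedy condition. For $t=1$ it is the only such element. Further, $Y_m=\spn(S_{m-1},e_m)$ contains $S_m$, and $E'(S_m)$ vanishes on $Y_m$. Thus $G_m=S_m$, which proves (i).

{\it A lower bound for $A(\e)$.} Fix $k$ and write $u=u_k$, $v=v_k$, $u'=u_{k+1}$. Define a vector $y$ supported on $[u,u']$ recursively by
$$
y_u:=1,\qquad y_j:=\omega_jc_jz_{j-1}\quad(u<j\le u'),\qquad\text{where }z_j:=\<y,S_j\>.
$$
Then $z_u=c_u$ and $z_j=(1+\omega_jc_j^2)z_{j-1}$ for $u<j\le u'$. In particular, $z_v=Z_k$. Since $\sum_{j=v+1}^{u'}\omega_jc_j^2\le b_1/\sigma$, the number $Z:=z_{u'}=\<y,x^*\>$ satisfies
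$$
Z_k\le Z\le e^{b_1/\sigma}Z_k .
$$
We have $\<y,\psi_u\>=1$, and $\<y,\psi_j\>=0$ for all other $j\le u'$. For $j>u'$, (\ref{4.4}) gives $|\<y,\psi_j\>|=\omega_jc_jZ\le1$. Hence $\|y\|_\D\le1$. Moreover,
$$
\|y\|^2=1+\sum_{j=u+1}^{u'}\omega_j(z_j-z_{j-1})z_{j-1}\le1+\frac12b_1v^\sigma Z^2\le b_1v^\sigma Z^2 .
$$
If $|x|_1\le(Jv)^b$, then $|x|_1\le Z/2$ and $\<y,x^*-x\>\ge Z/2$. Therefore
\begin{equation}\label{4.5}
E(x)\ge\frac12\|x-x^*\|^2\ge\frac1{8b_1v^\sigma}\qquad\text{whenever }|x|_1\le(Jv)^b .
\end{equation}

For $m=Jv$ we have $E(G_m)\le m^{-\sigma}/\sigma<1/(8b_1v^\sigma)$, which proves (ii). Now let $m=\lfloor v^{\sigma+2b}\rfloor$ and $\e<v^{-\sigma}\min(1,1/(8b_1))$. By (\ref{4.5}), $A(\e)^2/m\ge v^{-\sigma}>\e$. Hence $\e_m\ge cv^{-\sigma}$, which proves (iii).
\end{proof}

\section{Approximate greedy algorithms with large errors}

We begin with the EGAFR. The lower bound rests on the fact that admissible errors can carry the algorithm away from a neighborhood of $x^*$, along a path of almost stationary points.

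\begin{proof}[Proof of Theorem \ref{T1.5}]
If $\inf_{\|F\|=1}\|F\|_\D>0$, then $A_1(\D)$ contains a ball about $0$, and $|x^*|_1<\infty$. Together with Lemma \ref{L2.4}, this shows that both assumptions hold when $|x^*|_1=\infty$.

First, we prove the upper bound. Write $\eta=\eta(\de)$ and take $x$ with $E(x)-E^*+\de^{1/2}|x|_1\le2\eta$. As $\de\to0$ we have $\eta\to0$, so $x\to x^*$. Thus $|x|_1\ge\|x^*\|/2$ for small $\de$, and $A:=\max(1,|x|_1)$ satisfies $A\de^{1/2}\le C\eta$. By Lemma \ref{L2.2},
$$
a_m\le a_{m-1}-cA^{-2}(a_{m-1}-2\eta)_+^2+\de .
$$
Above the level $2\eta+A(2\de/c)^{1/2}$ the sequence decreases by at least $\de$ per step. It never increases by more than $\de$. Hence $\limsup a_m\le C\eta$.

Second, we prove the lower bound. Take $U$ and $C_0$ from Lemma \ref{L2.4}, and put $\tau:=(2\beta\de)^{1/2}/C_0$. Consider
$$
\Omega:=\{x\in U:\ \|E'(x)\|_\D<\tau,\ \ |\<E'(x),x\>|<\tau\}.
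$$
This set contains $x^*$. It is open, since the derivative of a Fr\'echet differentiable convex function is continuous.

{\it Motion inside $\Omega$.} Let $x\in\Omega$, $g\in\D$, and $h\in\spn(x,g)$ with $E(x+h)\le E(x)$. By (\ref{C}), convexity, and Lemma \ref{L2.4},
$$
E(x+h)-E(x)\ge\<E'(x),h\>+\beta\|h\|^2\ge-C_0\tau\|h\|+\beta\|h\|^2\ge-\de/2 .
$$
So no step from $x$ can gain more than $\de/2$. By (\ref{2.2}), the step from $x$ to $x+\la g$ is therefore admissible for every $g\in\D$, provided that $\tau|\la|+2\gamma\la^2\le\de/2$. In particular, the algorithm may stay at $x$ forever.

We claim that if a point $\bar x$ is joined to $x^*$ by a path in $\Omega$, then some realization eventually stays at a point as close to $\bar x$ as we wish. Start the algorithm with the smaller errors $\min(\de,(k+1)^{-2})$. By Theorem \ref{T1.1} it reaches a point $G_n$ in a ball about $x^*$ contained in $\Omega$. Then $G_n$ is joined to $\bar x$ by a path in $\Omega$. Since $\Omega$ is open and $\spn\D$ is dense, there is a polygonal line in $\Omega$ that starts at $G_n$, has its edge vectors in $\spn\D$, and ends arbitrarily near $\bar x$. We traverse an edge $\sum_{i\le p}\xi_ig_i$ by repeating $N$ times the $p$ steps $(\xi_i/N)g_i$. For large $N$ all the points visited lie in $\Omega$ and all the steps are admissible. This proves the claim.

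{\it Points of $\Omega$.} For $F\in X^*$ with $\|F\|=1$, let $x_F$ minimize $E$ on $\ker F$. The infimum is at most $E(0)$, so by (\ref{C}) every minimizing sequence is Cauchy. Thus $x_F$ exists and is unique.

The map $F\mapsto x_F$ is continuous. Indeed, let $F^{(n)}\to F$ and write $x_n$ for the corresponding minimizers. Since $\dist(x_F,\ker F^{(n)})\to0$, we have $\limsup E(x_n)\le E(x_F)$. The points $x_n$ lie in the bounded set $D_1$, so $\|x_n-z_n\|\to0$ for some $z_n\in\ker F$. By (\ref{2.2}) and Lemma \ref{L2.1}, $z_n$ is a minimizing sequence on $\ker F$. Hence $x_n\to x_F$.

Let $p:=|\<F,x^*\>|=\dist(x^*,\ker F)$. By (\ref{2.2}) and Lemmas \ref{L2.1} and \ref{L2.3},
\begin{equation}\label{5.1}
\beta p^2\le\beta\|x_F-x^*\|^2\le E(x_F)-E^*\le2\gamma p^2,\qquad\|E'(x_F)\|\le4\gamma p .
\end{equation}
The functional $E'(x_F)$ is a multiple of $F$, so $\<E'(x_F),x_F\>=0$. It follows that there is $p_0>0$, independent of $\de$, such that
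\begin{equation}\label{5.2}
p\le p_0\quad\text{and}\quad4\gamma p\|F\|_\D<\tau\qquad\text{imply}\qquad x_F\in\Omega .
\end{equation}

{\it The path.} Choose $u>0$ with $uK(u)=\tau/(9\gamma)$. For small $\de$ we have $K(u)\le p_0$. Let $F$ attain the maximum in (\ref{2.5}).

There is $V\in X^*$ with $\|V\|=2$, $\<V,x^*\>=0$, and $\|V\|_\D\le u$. Otherwise the norms $\|\cdot\|_\D$ and $\|\cdot\|$ would be equivalent on the annihilator of $x^*$. This hyperplane would be complete, and hence closed, in the norm $\|\cdot\|_\D$. The two norms would then be equivalent on $X^*$, contrary to our assumption.

For $0\le z\le1$ put $F^z:=(zF+V)/\|zF+V\|$. Since $1\le\|zF+V\|\le3$,
$$
|\<F^z,x^*\>|\le K(u),\qquad\|F^z\|_\D\le2u,\qquad\<F^1,x^*\>\ge K(u)/3 .
$$
By (\ref{5.2}), the points $x_{F^z}$ form a path in $\Omega$. It starts at $x^*$, and by (\ref{5.1}) its endpoint $\bar x$ satisfies $E(\bar x)-E^*\ge\beta K(u)^2/9$.

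Finally, take $x$ with $\|x^*-x\|+u|x|_1\le2K(u)$. Then
$$
\eta(\de)\le8\gamma K(u)^2+2\de^{1/2}K(u)/u=\big(8\gamma+18\gamma\de^{1/2}/\tau\big)K(u)^2 .
$$
The ratio $\de^{1/2}/\tau$ does not depend on $\de$. Thus $E(\bar x)-E^*\ge c\eta(\de)$, and the claim above completes the proof.
\end{proof}

\begin{Remark}
The lower bound of Theorem \ref{T1.5} does not extend to the WGAFR. Let $X=\ell_2$, $\D=\{\pm e_j\}$, and $E(x)=\|x-e_1-e_2\|^2$. Unless $G_{m-1}=x^*$, the WGAFR must select a coordinate in which $x^*-G_{m-1}$ is nonzero. So this difference never has more than three nonzero coordinates, and $a_m\le(1-t^2/3)a_{m-1}+\de$. The limiting error is therefore $O(\de)$, while for the EGAFR it can be of order $\de^{1/2}$.
\end{Remark}

For the WGAFR we have the following result on decreasing errors. If $t=1$, we assume as usual that the algorithm without errors can be realized.

\begin{Theorem}\label{T5.1}
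Let $E$ satisfy (\ref{S}) and (\ref{C}), and let $\e_m\asymp m^{-\alpha}$ with $0<\alpha<1$. Let $\de_k=(k+1)^{-\sigma}$ with $\sigma>0$, and put
$$
\alpha':=\alpha\min\Big(1,\frac\sigma{1+\alpha}\Big).
$$
Then $a_m=O(m^{-\alpha'})$ for every realization of the WGAFR($\{\de_k\}$), and $\limsup m^{\alpha'}a_m>0$ for some realization.
\end{Theorem}
\begin{proof}
The bound $\e_m\le Cm^{-\alpha}$ gives $A(\e)\le C\e^{-(1-\alpha)/(2\alpha)}$. The numbers $a_m$ are bounded. Applying Lemma \ref{L2.2} to a point $x$ with $E(x)\le E^*+a_{m-1}/2$, we obtain
$$
a_m\le a_{m-1}-ca_{m-1}^{1+1/\alpha}+m^{-\alpha'(1+1/\alpha)} .
$$
We show by induction that $a_m\le Hm^{-\alpha'}$ for a large constant $H\ge\max(2,a_1)$. If $a_{m-1}\le(H/2)m^{-\alpha'}$, this is immediate. Otherwise we use $\alpha'\le\alpha$ and $(m-1)^{-\alpha'}\le m^{-\alpha'}+4m^{-\alpha'-1}$, and get for large $H$
$$
a_m\le Hm^{-\alpha'}+\big(4H+1-c(H/2)^{1+1/\alpha}\big)m^{-\alpha'-1}\le Hm^{-\alpha'} .
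$$

For the lower bound, let $\tilde G_n$ be a realization without errors, and put $\tilde a_n:=E(\tilde G_n)-E^*$. This sequence is nonincreasing. By Theorems \ref{T1.1} and \ref{T1.2}, $\tilde a_n\le Cn^{-\alpha}$ for all $n$, and $\tilde a_N\ge cN^{-\alpha}$ for infinitely many $N$. This settles the case $\sigma\ge1+\alpha$.

Let $\sigma<1+\alpha$. For each such large $N$ there is $n\in[N/2,N)$ with $\tilde a_n-\tilde a_{n+1}\le CN^{-1-\alpha}$. Put $m_N:=\lfloor(N^{1+\alpha}/C)^{1/\sigma}\rfloor$. At any iteration $m\le m_N$ that starts from $\tilde G_n$, the approximate algorithm may select the same element as the exact one and remain at $\tilde G_n$.

Note that $m_N/N\to\infty$. Choose a sequence of such $N$ so sparse that each $\tilde G_n$ is reached before iteration $m_N$ in spite of the earlier delays. Follow the exact realization, and pause at each of these points until iteration $m_N$. The resulting realization has $a_{m_N}\ge\tilde a_N\ge c\,m_N^{-\alpha'}$.
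\end{proof}

\begin{thebibliography}{99}

\bibitem{AM} D. Azagra and C. Mudarra, An extension theorem for convex functions of class $C^{1,1}$ on Hilbert spaces, J. Math. Anal. Appl., {\bf 446} (2017), 1167--1182.

\bibitem{BCDD} A.R. Barron, A. Cohen, W. Dahmen, and R.A. DeVore, Approximation and learning by greedy algorithms, Ann. Statist., {\bf 36} (2008), 64--94.

\bibitem{BT} L. Burusheva and V. Temlyakov, Sparse approximation of individual functions, arXiv:1911.02593.

\bibitem{CC} M.D. Canon and C.D. Cullum, A tight upper bound on the rate of convergence of the Frank--Wolfe algorithm, SIAM J. Control, {\bf 6} (1968), 509--516.

\bibitem{De} A.V. Dereventsov, On the approximate weak Chebyshev greedy algorithm in uniformly smooth Banach spaces, J. Math. Anal. Appl., {\bf 436} (2016), 288--304.

\bibitem{DeT} A.V. Dereventsov and V.N. Temlyakov, Biorthogonal greedy algorithms in convex optimization, arXiv:2001.05530.

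\bibitem{DT} R.A. DeVore and V.N. Temlyakov, Convex optimization on Banach spaces, Found. Comput. Math., {\bf 16} (2016), 369--394; arXiv:1401.0334.

\bibitem{Ja} M. Jaggi, Revisiting Frank--Wolfe: projection-free sparse convex optimization, Proceedings of the 30th International Conference on Machine Learning, 2013.

\bibitem{KS} J.M. Klusowski and J.W. Siegel, Sharp convergence rates for matching pursuit, arXiv:2307.07679.

\bibitem{SX} J.W. Siegel and J. Xu, Optimal convergence rates for the orthogonal greedy algorithm, arXiv:2106.15000.

\bibitem{THG} A.B. Taylor, J.M. Hendrickx, and F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, Math. Program., {\bf 161} (2017), 307--345.

\bibitem{T08} V.N. Temlyakov, Relaxation in greedy approximation, Constr. Approx., {\bf 28} (2008), 1--25.

\bibitem{T15} V.N. Temlyakov, Greedy approximation in convex optimization, Constr. Approx., {\bf 41} (2015), 269--296; arXiv:1206.0392.

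\bibitem{T} V.N. Temlyakov, Convergence and rate of convergence of some greedy algorithms in convex optimization, arXiv preprint, December 2014; Proc. Steklov Inst. Math., {\bf 293} (2016), 325--337.

\end{thebibliography}
\end{document}
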